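# The Cost of the Supremum in Kolmogorov Inequalities for Bernoulli Random Variables with Unequal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the Chernoff–Hoeffding bound for an upward deviation $\epsilon\le\frac12$ of the average of $k$ independent Bernoulli variables is at most $e^{-u}$ for every $k\ge n$, where $u\ge1$. If the means are equal, the probability of such a deviation at some $k\ge n$ is also at most $e^{-u}$. For unequal means this is false. We determine the worst-case probability up to absolute constants. For fixed $\epsilon$ and $u\to\infty$, it is asymptotic to an explicit multiple of $\sqrt{\ln u}\,e^{-u}$.

*Keywords and phrases:* Kolmogorov inequalities, Bernoulli random variables, unequal means, Chernoff–Hoeffding bound.

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent Bernoulli variables with means $p_1,p_2,\dots$, and let $\bar Y_k$ and $\bar p_k$ be the averages of the first $k$ terms. For equal means, Kolmogorov (1963) gave an exponential bound for
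$$P_n=P\Big(\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon\Big).$$
Refinements include Christofides (1994) and Giuliano Antonini, Kruglov and Volodin (2023). Unequal means were considered by Turner, Young and Seaman (1995) and by Mavrikiou (2007). The latter paper starts from the bound of Hoeffding (1963),
$$P(\bar Y_k-\bar p_k>\epsilon)\le e^{-kg(\bar p_k)},\qquad g(p)=(p+\epsilon)\ln\frac{p+\epsilon}{p}+(1-p-\epsilon)\ln\frac{1-p-\epsilon}{1-p},\tag{1}$$
and passes to the supremum at no cost. We put $g(p)=\infty$ unless $0<p<1-\epsilon$.

We ask what this passage actually costs. Let $\Psi(u,\epsilon)$ be the supremum of $P_n$ over all $n$ and all sequences of means with
$$kg(\bar p_k)\ge u\quad\text{for every }k\ge n.\tag{2}$$
For equal means, (2) and the inequality of Ville (1939) give $P_n\le e^{-u}$. For arbitrary means we prove that, uniformly in $0<\epsilon\le\frac12$ and $u\ge1$,
$$\Psi(u,\epsilon)\asymp\min(1,Re^{-u}),\qquad R\asymp\begin{cases}\sqrt u\,\ln\dfrac{e}{u\epsilon},&u\epsilon\le1,\\[2mm]\sqrt{\ln(eu\epsilon)/\epsilon},&u\epsilon\ge1.\end{cases}\tag{3}$$
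For fixed $\epsilon\le\frac12$ and $u\to\infty$ we also find the constant:
$$\Psi(u,\epsilon)\sim\frac{\epsilon(1-\epsilon)}{\ell^{3/2}}\sqrt{\ln u}\;e^{-u},\qquad \ell=\ln\frac1{1-\epsilon}.\tag{4}$$

The closest earlier work is on time-uniform Chernoff bounds. The supremum costs nothing when one exponential parameter serves at all times (Howard et al., 2020). Otherwise one uses a mixture of parameters (Robbins and Siegmund, 1970) or a grid (Garivier, 2013; Howard et al., 2021; Hultberg, Zachariah and Ribeiro, 2026). For example, for a common mean and a relative entropy boundary up to time $N$, Garivier pays a factor of order $u\ln N$, or $\sqrt u\ln N$ under a log-concavity condition.

We use both devices. The new ingredient is the slack in the arithmetic–geometric mean inequality behind (1). Keeping $kg(\bar p_k)$ near $u$ for a long time forces the means to vary, and this makes the slack large. It is this effect that replaces a power of $u$ by $\sqrt{\ln u}$. We know of no earlier determination of $\Psi$.

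## 2. Preliminaries

Throughout, $0<\epsilon\le\frac12$ and $u\ge1$. Unless stated otherwise, $c,C$ and the constants in $\asymp$ are positive and absolute. Put
$$\phi(y)=\operatorname{arcsinh}\sqrt y,\qquad \rho=\frac{\ln(e+u\epsilon)}{u\epsilon},\qquad R=\sqrt u\,\phi(\rho).$$
This $R$ has the order stated in (3), and $R\ge c\sqrt{\min(u,1/\epsilon)}\ge c$. The function $\phi$ is concave, and $\phi(ty)\le\sqrt t\,\phi(y)$ for $t\ge1$.

For $0<p<1-\epsilon$ write
$$q=1-p,\qquad r=q-\epsilon,\qquad \kappa=\frac{\epsilon}{pq},\qquad y=\frac{pr}{\epsilon},\qquad \Lambda(r)=\ln\Big(e+\frac\epsilon r\Big).$$
Let $r_k,\kappa_k,y_k$ be the values at $p=\bar p_k$. Put $q_i=1-p_i$, $S_k=k\bar Y_k$, $F_k=k-S_k$, $b_k=k(\bar p_k+\epsilon)$ and $f_k=kr_k$. Then $P_n=P(\bigcup_{k\ge n}A_k)$, where
$$A_k=\{S_k>b_k\}=\{F_k<f_k\}.$$
We consider $A_k$ only when $0<\bar p_k<1-\epsilon$, since otherwise it is a null event.

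The function $h(z)=z-\ln(1+z)$ is convex and satisfies
$$\tfrac14\min(z^2,|z|)\le h(z)\le \frac{z^2}{1+z},\qquad z>-1.\tag{5}$$
Define
$$G_k=kg(\bar p_k),\qquad D_k=\sum_{i\le k}h\big(\kappa_k(p_i-\bar p_k)\big),\qquad \lambda_k=\ln(1+1/y_k).$$
The quantity $D_k$ is the slack mentioned above. Finally, let
$$M_k(\lambda)=e^{\lambda S_k}\Big/\prod_{i\le k}(q_i+p_ie^\lambda).$$
This martingale is the density process of a law $Q_\lambda$ under which the $Y_i$ are again independent Bernoulli variables.

We use four known facts. In (F2) and (F3), $S$ is a finite sum of independent Bernoulli variables.

- **(F1)** $P(\exists k:M_k(\lambda)\ge t)\le1/t$ (Ville, 1939).
- **(F2)** $\max_mP(S=m)\le C(1+\operatorname{Var}S)^{-1/2}$ (Baillon, Cominetti and Vaisman, 2016).
- **(F3)** If $ES$ is an integer, it is a median of $S$ (Jogdeo and Samuels, 1968). By adding summands, $P(S\le J)\ge\frac12$ for every integer $J\ge ES$.
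- **(F4)** If $\psi$ is real and $C^2$, with $|\psi''|\asymp1/L$ on an interval of length $O(L)$, then the sum of $e^{2\pi i\psi(j)}$ over the integers of that interval is $O(\sqrt L)$ (van der Corput; see Graham and Kolesnik, 1991, Theorem 2.2).

**Lemma 2.1**

Let $p=\bar p_k$ and $\lambda>0$, and let $\mathrm{kl}$ denote binary relative entropy. Then
$$\ln M_k(\lambda)=\lambda(S_k-b_k)+G_k-B_k(\lambda)+D_k(\lambda),\tag{6}$$
where
$$B_k(\lambda)=k\,\mathrm{kl}\Big(r,\frac q{q+pe^\lambda}\Big),\qquad D_k(\lambda)=\sum_{i\le k}h\Big(\frac{(e^\lambda-1)(p_i-p)}{q+pe^\lambda}\Big).$$
Moreover, $D_k(\lambda)$ is nondecreasing, $D_k(\lambda_k)=D_k$ and $B_k(\lambda_k)=0$. In particular, $P(A_k)\le e^{-G_k-D_k}$.

*Proof:* The arguments of $h$ sum to zero, so $D_k(\lambda)=k\ln(q+pe^\lambda)-\sum\ln(q_i+p_ie^\lambda)$. Also $G_k-B_k(\lambda)=\lambda b_k-k\ln(q+pe^\lambda)$. This gives (6). The ratio $(e^\lambda-1)/(q+pe^\lambda)$ increases with $\lambda$. At $\lambda_k$ it equals $\kappa$, and $q+pe^{\lambda_k}=q/r$. The last assertion follows from Markov's inequality. ∎

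**Lemma 2.2**

(a) $g\ge2\epsilon^2$ and $\dfrac{\epsilon^2}{2(p+\epsilon)q}\le g\le\epsilon\kappa$.

(b) $g'=h(-\epsilon/q)-h(\epsilon/p)$ and $|g'|/g\le C\Lambda(r)/(pq)$.

(c) There is an absolute $r_0\in(0,\frac1{12}]$ such that $g\asymp\epsilon^2/q$ and $g'\asymp(\epsilon/q)^2\Lambda(r)$ for $r\le r_0$.

*Proof:* Part (a) follows from
$$g(p)=\int_0^\epsilon\frac{(\epsilon-t)\,dt}{(p+t)(q-t)}.$$
Differentiation gives the formula for $g'$. We have $h(-\epsilon/q)\asymp(\epsilon/q)^2\Lambda(r)$ and $h(\epsilon/p)\le\epsilon^2/(p(p+\epsilon))$, so (b) follows from (a).

For (c), it suffices to show $h(\epsilon/p)\le\frac12h(-\epsilon/q)$. If $\epsilon\le\frac14$ and $r\le\frac1{12}$, this holds because $p\ge2q$. If $\epsilon>\frac14$, then $h(\epsilon/p)$ stays bounded while $h(-\epsilon/q)\to\infty$ uniformly as $r\to0$. ∎

The next lemma is the key step. It shows that, at late times, (1) can be nearly tight at level $e^{-u}$ only for averages $\bar p_k$ in one short interval.

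**Lemma 2.3**

Let $s\ge1$ and $16s/\epsilon^2\le j<k$. Suppose that $G_j\ge u$, $G_k\le u+s$ and $D_k\le s$. Then
$$|\bar p_k-\bar p_j|\le Cs\epsilon\rho.$$
If also $\bar p_k\le\epsilon/4$, then $0<b_k-b_j\le Cs/\epsilon$.

*Proof:* Put $p=\bar p_k$, $\delta=|p-\bar p_j|$, $t=k-j$ and $w=j\kappa(p-\bar p_j)$. Jensen's inequality on the two blocks of indices gives, for any $j<k$,
$$D_k\ge j\,h(-w/j)+t\,h(w/t).\tag{7}$$
By (5), the first term yields $\kappa\delta\le\epsilon/2$, that is, $\delta\le pq/2$. The second yields
$$|w|\le4s+2\sqrt{st}.\tag{8}$$

Let $\bar\Lambda\ge1$ be the mean of $\Lambda$ between $r_j$ and $r_k$, with $\bar\Lambda=1$ if $\delta=0$. Then $\bar\Lambda\le2\ln(e+\epsilon/\delta)$, and $\bar\Lambda\le C$ if $p\le\frac14$. Hence $\delta\bar\Lambda\le Cpq$ in all cases. Integration of Lemma 2.2(b) gives
$$\Big|\ln\frac{g(\bar p_j)}{g(p)}\Big|\le \frac{C\delta\bar\Lambda}{pq}\le C.$$
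Since $t\,g(p)=G_k-G_j+j(g(\bar p_j)-g(p))$, it follows that
$$t\le \frac{s}{2\epsilon^2}+\frac{C|w|\bar\Lambda}{\epsilon}.$$
Together with (8), this gives $|w|\le Cs\bar\Lambda/\epsilon$ and $t\le Cs\bar\Lambda^2/\epsilon^2$.

On the other hand, $j\ge u/g(\bar p_j)\ge cu/(\epsilon\kappa)$, so $|w|\ge cu\delta/\epsilon$. Thus $\delta\le Cs\bar\Lambda/u$. Either $\delta\le1/u$ or $\bar\Lambda\le2\ln(e+u\epsilon)$, and the first assertion follows in both cases.

If $p\le\epsilon/4$, then $\bar\Lambda\le C$ and $\kappa\ge4$. Hence $b_k-b_j=t(p+\epsilon)+w/\kappa\le Cs/\epsilon$. ∎

**Lemma 2.4**

If $\bar p_k\le\epsilon/4$ and $m=\lfloor b_k\rfloor+1$, then
$$P(A_k)\le C\sqrt{\frac{1+D_k}{m}}\;e^{-G_k-D_k}.$$

*Proof:* With $p=\bar p_k$ we have $\kappa\ge4$, $r\ge\frac38$ and $e^{\lambda_k}\ge5$. Let $V$ be the variance of $S_k$ under $Q_{\lambda_k}$. Changing measure by (6), applying (F2) and summing a geometric series, we get
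$$P(A_k)\le C(1+V)^{-1/2}e^{-G_k-D_k}.$$

Put $z_i=\kappa(p_i-p)$. The variance of $Y_i$ under $Q_{\lambda_k}$ is
$$\frac{p_iq_i(p+\epsilon)r}{pq(1+z_i)^2}.$$
If $z_i\le1$, then $p_i\le\frac38$, and this variance is at least $\kappa p_i/20$. If $z_i>1$, then $\kappa p_i\le2z_i\le8h(z_i)$. Therefore $k\epsilon\le\kappa\sum p_i\le20V+8D_k$. It follows that $m\le1+\frac54k\epsilon\le C(1+V)(1+D_k)$. ∎

**Lemma 2.5**

Let $s\ge1$ and let $I\subset[0,\infty)$ be an interval. Let $\mathcal K$ be a set of times with $\bar p_k>\epsilon/4$, $y_k\in I$ and $u+s-1\le G_k+D_k\le u+s$. Then
$$P\Big(\bigcup_{k\in\mathcal K}A_k\Big)\le C\big(1+\sqrt{u+s}\,|\phi(I)|\big)e^{-u-s},$$
where $|\phi(I)|$ is the length of the image of $I$.

*Proof:* Put $U=u+s$ and $d=1/(10\sqrt U)$. Divide $\mathcal K$ into the cells $md\le\phi(y_k)<(m+1)d$, $m=0,1,\dots$. It suffices to bound the contribution of each cell by $Ce^{-U}$. Write $p=\bar p_k$. By Lemma 2.2(a), $k\le10Upq/\epsilon^2$.

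If $m=0$, then $y\le1/(90U)$. As $r<4y$, we get $p\ge\frac14$ and $q\le2\epsilon$. Hence $f_k=k\epsilon y/p\le20Uy<1$. The events $A_k=\{F_k=0\}$ in this cell are nested, so Lemma 2.1 gives the bound.

If $m\ge1$, note that $\lambda_k=2\ln\coth\phi(y)$, and take $\lambda=2\ln\coth(md)$. Since $\sinh(2(m+1)d)\le3\sinh(2md)$,
$$0\le\lambda-\lambda_k\le\frac{4d}{\sinh(2md)}\le\min\Big(2,\frac1{\sqrt{Uy(1+y)}}\Big).$$
Both $B_k$ and $B_k'$ vanish at $\lambda_k$. Also $|B_k'''|\le B_k''$, and
$$B_k''(\lambda_k)=k(p+\epsilon)r\le5k\epsilon y\le50Uy(1+y).$$
Thus $B_k(\lambda)\le C$, while $D_k(\lambda)\ge D_k$. By (6), $M_k(\lambda)\ge ce^U$ on $A_k$. The same $\lambda$ serves the whole cell, and (F1) applies. ∎

We next construct sequences for which (2) is an equality over a long range. Put $\gamma(r)=g(1-\epsilon-r)$ and $\gamma(0)=\ell$. By Lemma 2.2(c), $\gamma$ decreases on $[0,r_0]$. For real $x$ between $x_0=u/\ell$ and $u/\gamma(r_0)$, define $r(x)$ by $x\gamma(r(x))=u$. Let $f(x)=xr(x)$ there, and $f=0$ on $[0,x_0]$. For $x>x_0$,
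$$0<f'=r+g/g'\le Cq/\Lambda(r).\tag{9}$$
The last expression increases with $r$ and tends to $0$ as $r\to0$, uniformly in $\epsilon$. We decrease $r_0$ so that $f'\le\frac14$.

Given $r^*\le r_0$, let $x^*=u/\gamma(r^*)$ and suppose that $f(x^*)\ge3$. The *critical sequence* has $n=\lfloor x_0\rfloor+1$, $N=\lfloor x^*\rfloor$ and
$$q_i=\epsilon+f(i)-f(i-1)\quad(i\le N),\qquad q_i=0\quad(i>N).$$
Let $J$ be the largest integer smaller than $f(N)$. Define $x_j$ by $f(x_j)=j$ for $j\ge1$, and put $k_j=\lfloor x_j\rfloor+1$ for $j\ge0$. Let $\tau$ be the least $j\in\{0,\dots,J\}$ with $F_{k_j}\le j$, or $\infty$ if there is none.

**Lemma 2.6**

The critical sequence satisfies (2), and $p_i\ge\frac14$ for all $i$. For $n\le k\le N$,
$$G_k=u,\qquad f_k=f(k),\qquad \sum_{i\le k}(p_i-\bar p_k)^2\le f_k\sup_{x\le k}f'(x).$$
Moreover, $P_n\ge P(\tau\le J)$, and $F_{k_\tau}=\tau$ on $\{\tau\le J\}$.

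*Proof:* The two identities follow by telescoping. For $k>N$ we have $\bar p_k>\bar p_N$, so (2) continues to hold. The sum of squares is at most $\sum_{i\le k}(q_i-\epsilon)^2$, which gives its bound. Since $f(k_j)>j$, the event $\{F_{k_j}\le j\}$ implies $A_{k_j}$. Finally, if $\tau=j\ge1$, then $j\le F_{k_{j-1}}\le F_{k_j}\le j$. ∎

**Lemma 2.7**

Fix $\epsilon$ and $T>0$, and let $u\to\infty$. Error terms may depend on $\epsilon$ and $T$. Put $L=\ln u$ and $\omega_j=j^je^{-j}/j!$, with $\omega_0=1$.

(a) Suppose that $\bar p_k>\epsilon/4$, $u\le G_k\le u+T$, $D_k\le T$ and $f_k\le TL$. Then $\ell k=u+f_kL+O(L\ln L)$. Uniformly over such sequences and integers $0\le j<f_k$,
$$P(F_k\le j)\sim P(F_k=j)\sim\omega_j\exp\Big(-u-\ell(k-x_j)-D_k-\frac{f_k-j}{1-\epsilon}\Big).$$

(b) For $0\le b\le T$ and continuous $H$,
$$\frac1{\sqrt L}\sum_{bL\le j\le TL}\omega_je^{-\ell(k_j-x_j)}H(j/L)\longrightarrow\frac\epsilon\ell\int_b^T\frac{H(x)}{\sqrt{2\pi x}}\,dx.$$

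*Proof:* (a) By Lemma 2.2(a), $k\ge u/4$, so $r_k=O(L/u)$. Hence $\gamma(r_k)=\ell+O(L^2/u)$ and $k=u/\ell+O(L^2)$. Likewise $x_j=u/\ell+O(L^2)$ for $j\le TL$.

Put $W=u\epsilon/(\ell(1-\epsilon))$. For $0\le v\le TL$ and $x=u/\ell+O(L^2)$, expansion of the logarithms gives
$$x\gamma(v/x)=\ell x-v\ln\frac Wv+\frac{\epsilon v}{1-\epsilon}+o(1).\tag{10}$$
Taking $(x,v)=(k,f_k)$ proves the first assertion.

Let $p=\bar p_k$ and $z_i=\kappa(p_i-p)$. The $z_i$ are bounded above. Since $D_k\le T$, they are also bounded away from $-1$, and $\sum z_i^2=O(1)$. As $p_i/p-1=z_i(1+O(L/u))$, the odds $o_i=q_i/p_i$ are bounded, and
$$\prod_{i\le k}p_i=p^ke^{-D_k+o(1)}\sim e^{-\ell k-f_k/(1-\epsilon)-D_k},\qquad \sum_{i\le k}o_i=\frac{kq}p+O(1)=W+O(L^2).$$
Now $P(F_k=j)=e_j\prod p_i$, where $e_j$ is the $j$th elementary symmetric polynomial in the $o_i$. Since
$$\Big(\sum o_i-j\max o_i\Big)^j\le j!\,e_j\le\Big(\sum o_i\Big)^j,$$
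we have $e_j\sim W^j/j!$ uniformly. In particular, values of $F_k$ below $j$ are negligible. Substituting (10) at $(x,v)=(x_j,j)$ gives the stated formula.

(b) By (10), $x_j$ is an affine function of $j$ minus $(j\ln j)/\ell$, up to $o(1)$. Apply (F4) to the nonzero integer multiples of this expression. By Weyl's criterion, the $x_j$ with $b_1L\le j\le b_2L$ are asymptotically uniform modulo 1 whenever $0<b_1<b_2\le T$. The average of $e^{-\ell(k_j-x_j)}$ over such a range therefore tends to $\int_0^1e^{-\ell t}dt=\epsilon/\ell$. Since $\omega_j\sim(2\pi j)^{-1/2}$, and the terms with $j\le b_1L$ sum to $O(1+\sqrt{b_1L})$, the result follows by Riemann sums. ∎

## 3. Main Results

**Theorem 3.1**

Let $Y_1,Y_2,\dots$ be independent Bernoulli variables satisfying (2), with $0<\epsilon\le\frac12$ and $u\ge1$. Then
$$P\Big(\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon\Big)\le CRe^{-u}.$$

*Proof:* For $s=1,2,\dots$, let $\mathcal K_s$ be the set of $k\ge n$ with $u+s-1\le G_k+D_k<u+s$. This set is finite, and $D_k\le s$ on it. Call $k\in\mathcal K_s$ *early* if $k<16s/\epsilon^2$, and *late* otherwise. Lemma 2.3 applies to any two late times.

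First consider the times with $\bar p_k\le\epsilon/4$, grouped by $m=\lfloor b_k\rfloor+1$. Within a group, the events $A_k=\{S_k\ge m\}$ are nested. Here $g\ge0.4\epsilon$, so $m\le Csu$. The early values of $m$ are at most $Cs/\epsilon$, and the late values lie in an interval of length $Cs/\epsilon$. The sum of $m^{-1/2}$ over the groups is thus at most $C\sqrt{s\min(u,1/\epsilon)}$. By Lemma 2.4, these times contribute at most
$$Cs\sqrt{\min(u,1/\epsilon)}\,e^{-u-s}\le CsRe^{-u-s}.\tag{11}$$

Now consider the times with $p=\bar p_k>\epsilon/4$. For an early time, $u\le k\epsilon\kappa\le16s/(pq)$, so $y_k\le16s/(u\epsilon)\le16s\rho$. Since $|dy/dp|\le1/\epsilon$, the late values of $y_k$ lie in an interval of length $Cs\rho$. By concavity, $|\phi(I)|\le\phi(|I|)$. Lemma 2.5, applied to these two intervals, bounds the contribution by
$$C\big(1+\sqrt{u+s}\,\phi(Cs\rho)\big)e^{-u-s}\le CsRe^{-u-s}.\tag{12}$$
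Summing (11) and (12) over $s$ proves the theorem. ∎

The factor $R$ has the correct order throughout the range where the bound is below 1.

**Theorem 3.2**

For $0<\epsilon\le\frac12$ and $u\ge1$,
$$\Psi(u,\epsilon)\ge c\min(1,Re^{-u}).$$

*Proof:* Take $r^*=c_0\epsilon\rho$, where $c_0\le r_0/2$ is a small absolute constant chosen below. Since $\epsilon\rho\le2$, we have $r^*\le r_0$. Also $f(x^*)\ge ur^*/\ell\ge c_0u\rho/2$.

If $f(x^*)<3$, then $R\le\sqrt{u\rho}\le\sqrt{6/c_0}$. In this case take $n=\lfloor u/\ell\rfloor+1$ and equal means $p\uparrow1-\epsilon$. Then (2) eventually holds, and $P_n\ge p^n\to e^{-n\ell}\ge e^{-u}/2$, which suffices.

Otherwise use the critical sequence. We bound a mixture of the $M_k(\lambda)$ from above at the crossing time, and then bound its expectation from below. Fix $k=k_j$, suppose that $F_k=j$, and write $p=\bar p_k$. Put
$$a=e^{-\lambda/2},\qquad a_k=e^{-\lambda_k/2},\qquad \nu=1-a_k,\qquad \xi=(a-a_k)/\nu.$$
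Since $1-a_k^2=\epsilon/(\epsilon+pr)$, Lemma 2.2(c) gives $\nu\asymp\epsilon/q$, $kq\asymp u/\nu^2$ and $k\epsilon\asymp u/\nu$.

We estimate the terms of (6), with constants independent of $c_0$. The derivative of $\sqrt{qa^2/(p+qa^2)}$ in $a$ is at least $p\sqrt q$, and $\mathrm{kl}(v,v')\ge(\sqrt v-\sqrt{v'})^2$. Hence
$$B_k(\lambda)\ge kp^2q(a-a_k)^2\ge cu\xi^2.$$
The arguments of $h$ in $D_k(\lambda)$ are at least $-\frac34$, and have modulus at most $8(1-a)|p_i-p|$. By (5), (9) and Lemma 2.6,
$$D_k(\lambda)\le C(1-\xi)^2\frac{\nu^2kqr}{\Lambda(r)}\le C(1-\xi)^2\frac{ur^*}{\Lambda(r^*)}\le Cc_0(1-\xi)^2.$$
The last step uses $\Lambda(r^*)\ge\ln(e+1/\rho)\ge c\ln(e+u\epsilon)$. Finally, $0<S_k-b_k\le\min(\frac14,Cq/\Lambda(r))$ and $\lambda_k\le C\Lambda(r)$, so
$$\lambda(S_k-b_k)\le C+\tfrac14(\lambda-\lambda_k)_+.$$
We can now fix $c_0$ so small that
$$M_k(\lambda)\le Ce^{u-cu\xi^2}\max\big(1,\sqrt{a_k/a}\big).\tag{13}$$

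Integrate against $da/(1-a)=d\xi/(1-\xi)$, in four ranges.

- For $a<a_k/2$, (13) gives at most $Ca_ke^{u-cua_k^2}\le Ce^u/\sqrt u$.
- For $a\ge a_k/2$ and $\xi\le\frac12$, it gives at most $Ce^u/\sqrt u$.
- For $\frac12<\xi\le1-\frac1{2u}$, it gives at most $Ce^{u-cu}\ln u\le Ce^u/\sqrt u$.
- For $\xi>1-\frac1{2u}$, we have $\lambda\le2\nu/u$. Jensen's inequality then gives $\ln M_k(\lambda)\le\lambda(S_k-ES_k)\le\lambda(k\epsilon+\frac14)\le C$.

Consequently, for any $a^*\in(0,1)$ and $\mu=-\ln(1-a^*)$,
$$\int_0^{a^*}M_{k_\tau}(\lambda)\frac{da}{1-a}\le C\Big(\frac{e^u}{\sqrt u}+\mu\Big)\quad\text{on }\{\tau\le J\}.\tag{14}$$

Now take $k=k_J$ and $q=1-\bar p_k$, and define $a^*$ by
$$\frac{a^{*2}}{1-a^{*2}}=\frac{J}{4(kq-J)}.$$
Since $J\ge x^*r^*/2$ and $kq-J\le k\epsilon+\frac14\le2\epsilon x^*$, this ratio is at least $c_0\rho/16$. Hence $\mu\ge\operatorname{artanh}a^*\ge c\,\phi(\rho)$.

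Because $p_i\ge\frac14$, for $a\le a^*$ the mean of $F_k$ under $Q_\lambda$ is at most
$$\frac{kqa^2}{a^2+(1-a^2)/4}\le J.$$
By (F3), $E[M_{k_\tau}(\lambda);\tau\le J]=Q_\lambda(\tau\le J)\ge\frac12$. Taking expectations in (14) gives
$$P_n\ge P(\tau\le J)\ge\frac{c\mu}{e^u/\sqrt u+\mu}\ge c\min(1,Re^{-u}).\qquad∎$$

**Theorem 3.3**

Fix $0<\epsilon\le\frac12$ and let $\ell=-\ln(1-\epsilon)$. Then
$$\lim_{u\to\infty}\frac{\Psi(u,\epsilon)}{\sqrt{\ln u}\;e^{-u}}=\frac{\epsilon(1-\epsilon)}{\ell^{3/2}}.$$

*Proof:* Put $L=\ln u$ and $\beta=\ell/(2(1-\epsilon)^2)$. The claimed limit equals
$$\frac\epsilon\ell\int_0^\infty\frac{e^{-\beta x}}{\sqrt{2\pi x}}\,dx.\tag{15}$$
Let $T$ be a large integer. We let $u\to\infty$ first and then $T\to\infty$. In this proof, $c$ and $C$ may depend on $\epsilon$ but not on $T$.

*Lower bound.* Use the critical sequence with $f(x^*)=TL$. Along it, $g\to\ell$ and $g'=\ln(1/r)+O(1)\ge(1-o(1))L$. So (9) gives $\sup f'\le(1+o(1))\ell/L$. By Lemma 2.6, and because $\kappa_{k_j}\to1/(1-\epsilon)$,
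$$f_{k_j}-j=o(1),\qquad D_{k_j}\le\beta j/L+o(1).$$
Lemma 2.7, with a larger value of $T$ if necessary, yields
$$\sum_{j\le J}P(F_{k_j}=j)\ge(1-o(1))\,e^{-u}\sqrt L\;\frac\epsilon\ell\int_0^T\frac{e^{-\beta x}}{\sqrt{2\pi x}}\,dx.$$
By Lemma 2.6 and independence, the left side equals
$$\sum_{i\le J}P(\tau=i)\sum_{j=i}^JP(F_{k_j}-F_{k_i}=j-i).$$
For $j>i$ we have $k_j-k_i\ge cL(j-i)$. By the exponential Markov inequality, the corresponding term of the inner sum is at most $e^{j-i}(1-\epsilon/2)^{k_j-k_i}$. The inner sum is therefore $1+o(1)$, uniformly in $i$. Since $P_n\ge P(\tau\le J)$, the lower limit is at least (15).

*Upper bound.* For each $u$, take any sequence satisfying (2). By (11), the times with $\bar p_k\le\epsilon/4$ contribute at most $Ce^{-u}$. By (12), the other times in the sets $\mathcal K_s$ with $s>T$ contribute at most $CTe^{-T}\sqrt L\,e^{-u}$.

Let $\mathcal K$ be the set of remaining times, which we may assume nonempty. They satisfy $u/4\le k\le Cu$. Lemma 2.3, with $s=T$, shows that their values $r_k$ differ by at most $CTL/u$.

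Suppose first that $f_k>T^4L$ for some $k\in\mathcal K$. Then all the $y_k$ lie in an interval $I\subset[cT^4L/u,\infty)$ of length at most $CTL/u$. As $\phi'(y)\le1/(2\sqrt y)$, we get $|\phi(I)|\le CT^{-1}\sqrt{L/u}$. By Lemma 2.5, $\mathcal K$ contributes at most $C(1+\sqrt L/T)e^{-u}$, which is negligible as $T\to\infty$.

Otherwise, Lemma 2.7 applies to all of $\mathcal K$, with $T^4$ in place of $T$. Let $k_*=\min\mathcal K$ and $f_*=f_{k_*}$. For $k\in\mathcal K$ put $t=k-k_*$ and $d=f_k-f_*$. Then
$$0\le\ell t=dL+O(L\ln L),$$
so $d\ge-O(\ln L)$. If $d\ge\sqrt L$, then $t\sim dL/\ell$, and (7) applies to the pair $k_*<k$ with $w=-d/(1-\epsilon)+o(1)$. This gives $D_k\ge(1-o(1))w^2/(2t)$. Hence
$$D_k\ge\beta d/L-o(1),$$
an inequality that is trivial when $d<\sqrt L$.

Group the times in $\mathcal K$ by the largest integer $j<f_k$. Within a group, the events $A_k=\{F_k\le j\}$ are nested. Also $k\gamma(j/k)>G_k\ge u$, so $k>x_j$ and thus $k\ge k_j$. By Lemma 2.7(a), $\mathcal K$ contributes at most
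$$(1+o(1))\,e^{-u}\sum_j\omega_j\,e^{-\ell(k_j-x_j)}\,e^{-\beta(j-f_*)/L},$$
where the sum is over $j\ge0$ with $f_*-O(\ln L)\le j\le T^4L$.

Along any subsequence on which $f_*/L\to b$, Lemma 2.7(b) shows that this expression, divided by $\sqrt L\,e^{-u}$, has upper limit at most
$$\frac\epsilon\ell\int_b^\infty\frac{e^{-\beta(x-b)}}{\sqrt{2\pi x}}\,dx.$$
This is largest at $b=0$, where it equals (15). ∎

**Remarks**

(1) The proof of Theorem 3.3 of Mavrikiou (2007) invokes a lemma of Turner, Young and Seaman (1995) to bound $P_n$ by the fixed-time exponential bound, whose optimized value is $e^{-ng(\bar p_n)}$. For the critical sequences this value is $e^{-u}$. That step therefore fails by an unbounded factor, even when no later time has a larger fixed-time bound. This does not refute the two weaker inequalities stated in that theorem.

(2) Let $\epsilon\to0$ with $u=u(\epsilon)\ge1$. By Theorems 3.1 and 3.2, condition (2) forces $P_n\to0$ if and only if
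$$u-\ln\ln\frac1\epsilon-\frac12\ln\ln\ln\frac1\epsilon\to\infty.$$

(3) The absolute constants in Theorems 3.1 and 3.2 have not been computed. Downward deviations are covered by replacing $Y_i$ with $1-Y_i$.
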